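# Sampling from Attractive Spin Systems in Polynomial Time on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling from the past produces unbiased samples from any attractive spin system, but it must wait for the heat bath to mix, and even on the square grid this can take exponentially long. We describe a method whose running time does not depend on the mixing of the heat bath. It applies to two-valued spins with attractive pair interactions, at arbitrary strengths and in arbitrary external fields, on any graph that excludes a fixed minor. For such systems we give a fully polynomial randomized approximation scheme for the partition function. We also give a polynomial-time preprocessing step that fails with exponentially small probability and otherwise yields a routine for exact sampling in expected polynomial time. The method stores samples drawn under a few simple boundary conditions and assembles other boundary conditions from them by exchanging clusters between copies. On graphs with an excluded minor it covers the ferromagnetic Ising model with fields of both signs, the bipartite hard-core model at every activity, and the order ideals of a partially ordered set.

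## 1. Introduction

Many objects that one would like to generate at random are configurations of two-valued spins in which neighbors tend to agree. The Ising ferromagnet is the standard example. Others are the order ideals of a partially ordered set, the independent sets of a bipartite graph, and the black-and-white images of Bayesian restoration [10]. Propp and Wilson [22] showed that every such *attractive* system can be sampled without bias by running the heat bath from the past, and that this takes at most a logarithmic factor longer than the heat bath takes to mix.

Their theorem leaves open what to do when the mixing time is itself enormous. This happens on the square grid, for the Ising model at low temperature [26] and for the hard-core model at high activity [23]. For the Ising model one can pass to the random-cluster representation, and with a field of constant sign there is a polynomial-time approximation scheme on every graph [16]. As Propp and Wilson point out, the random-cluster device is lost when the field changes sign from site to site. They also give a small example to show that their sampler for order ideals can be exponentially slow.

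These remaining cases are now known to be one problem. Approximately counting order ideals, counting independent sets in bipartite graphs (#BIS), and computing the ferromagnetic Ising partition function with mixed fields are all equivalent [7, 11]. The best published algorithm we know for general graphs, due to Liu and Yin [20], takes time $\exp(O(n^{1/3}\log^{4/3}n))$. On planar graphs there are polynomial-time algorithms for the hard-core model at small activity [14] and for the logarithm of its partition function [12], and on lattice regions there are algorithms at very low temperature [15]. We know of no published polynomial-time algorithm that allows arbitrary attractive couplings and fields, even on the square grid.

In this article we give such an algorithm for every class of graphs that excludes a fixed minor. The spins must be two-valued and the pair interactions attractive, but there is no condition on degrees, temperature or fields. The algorithm approximates the partition function. After a preprocessing step, which may fail with exponentially small probability, it also returns exact samples. We do not settle the problem on general graphs.

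The main step is a theorem about graphs drawn on a surface with boundary. The interior must be attractive, but the boundary spins may be weighted by an arbitrary finite-memory rule, which need not be attractive or planar. This freedom is what lets us absorb the vortices in the structure theory of graph minors.

Section 2 treats surfaces. We cut a sample along its own monochromatic paths into a bounded number of independent samples with shorter active boundaries. Running the cuts in both directions gives a Markov chain on many copies of the system, which computes partition functions for complicated boundary conditions from samples for simple ones. We obtain those samples by peeling the surface one vertex at a time. Section 3 passes from surfaces to excluded minors, and section 4 gives applications.

Section 5 proves that the chain mixes rapidly. There are logarithmically many rounds of cutting, and a direct analysis loses a polynomial factor in each. We avoid the loss by observing that two separate parts of a sample are unlikely to be atypical at the same time, so that the cuts can be placed around whichever part is.

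## 2. General Theory

### 2.1. Attractive systems and bordered systems

A *spin system* on a graph $G=(V,E)$ gives each $x\in\{0,1\}^V$ the weight
$$\prod_{v\in V}A_v(x_v)\prod_{uv\in E}A_{uv}(x_u,x_v),$$
where the factors are non-negative rationals. It is *attractive* if $A_{uv}(0,0)A_{uv}(1,1)\ge A_{uv}(0,1)A_{uv}(1,0)$ for every edge. We write $Z$ for the total weight, $\pi$ for the normalized distribution, and $n$ for the length of the input in bits.

We say that a quantity can be *estimated* if a randomized algorithm returns it within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. Our algorithms toss coins of rational bias. When we need to store a random tape, we round the biases to polynomially many binary digits, which changes the failure probability negligibly.

**Theorem 1** *Fix a graph $H$, and consider attractive spin systems with $Z>0$ on graphs that have no $H$ minor.*

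*(a) The partition function $Z$ can be estimated.*

*(b) In time polynomial in $n$ and $\log(1/\delta)$ one can construct a sampling routine that, with probability at least $1-\delta$, has the following property. Its calls return independent configurations distributed exactly according to $\pi$, each in expected time polynomial in $n$ and $\log(1/\delta)$.*

*The degrees of the polynomials depend on $H$.*

Zero factors are easily removed. An attractive edge factor with a zero on its diagonal has a zero row or column, so it can be absorbed into the vertex factors. We replace every remaining zero by a tiny positive number with polynomially many digits. The system stays attractive, positive weights are unchanged, and $Z$ grows by as small a factor as we wish. We call this *softening*. Once all factors are positive, the weight is a constant times
$$\prod_v\lambda_v^{x_v}\prod_{e=uv}(1+\gamma_ex_ux_v),$$
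with $\lambda_v>0$ and $\gamma_e\ge0$. We delete the edges with $\gamma_e=0$.

Fix an integer $h$. A *bordered system* is a graph drawn without crossings in a compact connected surface $\Sigma$ of Euler genus at most $h$, with at most $h$ boundary circles. The graph meets the boundary only in vertices of degree at most one, called *ports*. The ports are numbered $1,\dots,m$, circle by circle and in cyclic order on each circle. Every interior vertex has an activity $\lambda_v>0$ and every edge has a coupling $\gamma_e>0$. A *boundary condition* $\eta\in\{0,1\}^m$ gives spins to the ports, and $Z(\eta)$ is the sum of the displayed weight over the interior spins.

A *boundary weight* is a function of the form
$$M(\eta)=\sum_{k_1,\dots,k_{m-1}}\ \prod_{p=1}^mM_p(k_{p-1},\eta_p,k_p).$$
Here the *memory values* $k_j$ range over $\{1,\dots,d\}$, with $k_0=k_m=1$, and the $M_p$ are arbitrary tables of non-negative rationals. The tables and the drawing are part of the input.

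**Theorem 2** *For fixed $h$, the sum $\sum_\eta M(\eta)Z(\eta)$ can be estimated for every bordered system and every boundary weight.*

To prove this we give each edge a value as well. Call the vertices and edges *elements*, and regard an edge as adjacent to its two endpoints. From now on a *configuration* $X$ assigns a bit to every element, subject to the rule that an edge of value 1 has both endpoints of value 1. Its weight $w(X)$ is the product of the $\lambda_v$ and $\gamma_e$ over the interior vertices and edges of value 1. The configurations with boundary condition $\eta$ then have total weight $Z(\eta)$. For $s\in\{0,1\}$ we write $Z(s)$ and $\pi_s$ for the partition function and distribution under the constant boundary condition $s$.

**Lemma 3** *Let $X$ and $Y$ be configurations, with any boundary conditions. Then $X$ is constant on each connected component of the set where $X$ and $Y$ differ. Exchanging their values on a union of such components gives two configurations with the same product of weights.*

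**Proof:** Consider an edge and one of its endpoints. If both differ, then the copy in which the edge has value 1 has value 1 on both, and the other copy has value 0 on both. If only the edge differs, the endpoint has value 1 in both copies. If only the endpoint differs, the edge has value 0 in both. In every case the exchange respects the rule. The weight is a product over elements. $\square$

Exchanges of this kind are familiar from the work of van den Berg [3] and Sheffield [25].

### 2.2. Gluing and splitting

Let $L=\lceil\log_2m\rceil$. For $0\le\ell\le L$, divide the ports into consecutive *blocks* of length $2^\ell$. A *type* $\alpha$ of level $\ell$ consists of

- a background spin $s$;
- an *active set*, which is one interval of ports or two non-adjacent intervals, each contained in a block of level $\ell$;
- a memory value at each end of each interval.

A *state* of type $\alpha$ is a configuration whose inactive ports all have spin $s$, together with memory values inside the intervals. Its weight is
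$$w_\alpha(X)=w(X)\prod_{p\text{ active}}M_p(k_{p-1},\eta_p,k_p).$$
We keep only states of positive weight, and only types that have such a state, which can be decided by multiplying matrices. Let $Z_\alpha$ be the total weight and $\pi_\alpha$ the normalized distribution. The sum in Theorem 2, if it is not zero, is $Z_\alpha$ for a type of level $L$ in which all ports are active.

Let $\beta_1,\dots,\beta_k$ be types with backgrounds $s_i$ and active sets $S_i$. They *fit* in $\alpha$ if the $S_i$ are disjoint subsets of the active set of $\alpha$, and no two of $\alpha,\beta_1,\dots,\beta_k$ prescribe different values for the same $k_j$. A *remainder* is defined like a state of $\alpha$, except that the ports of each $S_i$ are made inactive with spin $s_i$, and the memory values prescribed by the $\beta_i$ are imposed.

Given a remainder $X$ and states $Y_i$ of the types $\beta_i$, we *glue* them as follows. For $i=k,\dots,1$, exchange the values of $X$ and $Y_i$ on every component of disagreement that contains a port of $S_i$, and hand the memory values of $Y_i$ to $X$.

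At a disagreeing port inside $S_i$ the value of $Y_i$ is $1-s_i$, and at a disagreeing port outside $S_i$ it is $s_i$. By Lemma 3, no component contains ports of both kinds. So $X$ acquires the spins of $Y_i$ on $S_i$ and keeps its other boundary spins, while $Y_i$ becomes a configuration $T_i$ with constant boundary condition $s_i$. At the end $X$ is a state of $\alpha$. We call the $T_i$ *helpers*.

An exchange does not alter the set of disagreements, so the same exchanges in the opposite order undo the gluing. We call this *splitting*. It succeeds on $(X,T_1,\dots,T_k)$ when the memory values of $X$ match those prescribed and no exchanged component contains a port outside the current $S_i$.

**Lemma 4** *Suppose $\beta_1,\dots,\beta_k$ fit in $\alpha$. Draw $X$ from $\pi_\alpha$ and each $T_i$ from $\pi_{s_i}$, independently. Then for all states $y_1,\dots,y_k$,*
$$\mathrm{Prob}[\text{splitting succeeds and } Y_i=y_i\text{ for all }i]\le\prod_i\pi_{\beta_i}(y_i).$$

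**Proof:** Let $Z_{\rm rem}$ be the total weight of the remainders. Gluing is defined everywhere, is injective, and preserves the product of the weights. The probability in question is therefore the right-hand side multiplied by
$$\frac{Z_{\rm rem}\prod_iZ_{\beta_i}}{Z_\alpha\prod_iZ(s_i)}.$$
This ratio is the probability that splitting succeeds, so it is at most 1. $\square$

Let $K\ge2$ be the constant, depending only on $h$, that Lemma 5 will supply. A *scheme* $c$ for a type $\alpha$ of level $\ell$ consists of at most $K$ types $\beta_i$ of level $\ell-1$ that fit in $\alpha$ and leave at most $K$ active ports uncovered. It also specifies a spin for each uncovered port and the memory values on both sides of it, consistently with the other prescriptions. We require the product $m_c$ of the factors $M_p$ at these ports to be positive. At level 0 there are no $\beta_i$.

The remainders for a scheme are simply the configurations with one particular boundary condition $\zeta_c$. This boundary condition changes value at most $3K+2$ times along $1,\dots,m$, and we call any such boundary condition *simple*. We say that $c$ *applies* to $(X,T_1,\dots,T_k)$ if $X$ matches the specified values and splitting succeeds. Under the distribution of Lemma 4 this has probability
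$$\rho_c=\frac{m_c\,Z(\zeta_c)\prod_iZ_{\beta_i}}{Z_\alpha\prod_iZ(s_i)}\le1.\tag{1}$$
There are polynomially many simple boundary conditions. Let $P=(2md)^{O(K)}$ bound both the number of types and the number of pairs $(\alpha,c)$.

### 2.3. Where to cut

Fix a type $\alpha$ of level $\ell\ge1$ and a state $X$ of that type. A *cluster* is a maximal connected set of elements on which $X$ is constant.

Let $S$ be a set of active ports that has the shape of an active set of level $\ell-1$, and let $s$ be a spin. Call $(S,s)$ *detachable* if no cluster of value $1-s$ has ports both inside and outside $S$. Let $U(S,s)$ be the union of the clusters of value $1-s$ that meet $S$. Two detachable pairs are *apart* if their port sets are disjoint and their sets $U$ are disjoint and non-adjacent.

A detachable pair determines a type $\beta$, whose end values are read from $X$. Take any helper $T_\beta$ with constant boundary condition $s$. By Lemma 3, each component of disagreement that meets $S$ lies inside $U(S,s)$. Splitting off $\beta$ therefore succeeds and produces a state $Y_\beta$. The operation changes $X$ only on $U(S,s)$, and the components exchanged depend on $X$ only through that set and its neighbors. Consequently, *splitting along any family of pairs that are pairwise apart succeeds, and produces the same states $Y_\beta$ as splitting along each pair separately.*

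The next lemma is where the surface is used.

**Lemma 5** *There is a constant $K=K(h)$ with the following property. Suppose some detachable pairs are declared bad, and no two bad pairs are apart. Then the active set of $\alpha$ can be partitioned into at most $K$ single ports and the port sets of at most $K$ detachable pairs that are pairwise apart and not bad.*

**Proof:** We first record the large-scale structure of $X$ in a graph $\Gamma$. Place each edge element at the midpoint of its edge. Take the elements of value 1, the half-edges joining two of them, and the boundary arcs joining cyclically consecutive ports of spin 1, and thicken this set slightly. Its frontier consists of disjoint closed curves and arcs that end on the boundary. These cut $\Sigma$ into *regions*, each colored 0 or 1. Let $\Gamma$ have a vertex for each region and an edge for each curve or arc. It has three properties.

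- It is connected and properly two-colored. Its cycle rank is at most $2h$, because the map that collapses $\Sigma$ onto $\Gamma$ is surjective on first homology.
- Each cluster lies in a region of its own color, and adjacent elements lie in equal or adjacent regions.
- Passing from port to port around the boundary circles traces closed walks in $\Gamma$. The walks move exactly when the spin changes, and together they use each edge at most twice.

*Initial marks.* Mark the first and last port on each circle. For each interval of $\alpha$, mark its two end ports and the ports next to them. Also mark the last port in the first half of the block containing that interval. This gives $O(h)$ marks. An interval free of these marks is either entirely inactive, or entirely active and contained in a block of level $\ell-1$. Every inactive port lies in the same region as some marked port.

*Pieces.* Consider induced subtrees of $\Gamma$ that contain no initially marked port. Call such a subtree a *twig* if exactly one edge joins it to the rest of $\Gamma$. Call it a *band* if exactly two edges do, and their outer ends have the same color. Since each edge is used at most twice, the ports of a twig form at most one interval, and those of a band form at most two. All these ports are active.

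A *piece* is a non-empty set of active ports, free of initial marks, of one of two kinds:

1. an interval whose two neighboring ports lie in the same region $u$, and each of whose ports lies in $u$ or in a twig attached to $u$;
2. the set of all ports of a band.

Give a piece of the first kind the color of $u$, and a piece of the second kind the color of the regions to which the band is attached. A cluster of the opposite color that meets the piece lies in one of its twigs or in its band, and all the ports of that twig or band belong to the piece. So every piece is detachable.

*Partitions into pieces.* Suppose we are given a set of marks that includes the initial ones, and a set $W$ of regions that includes those of the marked ports. Repeatedly delete from $\Gamma$ the vertices of degree one that are not in $W$, and call what is left the *skeleton*. Add to $W$ the vertices that have degree at least three in the skeleton. The skeleton now consists of paths between members of $W$. If such a path has interior vertices and its ends differ in color, add its first interior vertex to $W$. Every component of $\Gamma-W$ is then a twig or a band.

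Finally, whenever a boundary walk crosses a skeleton edge incident to $W$, mark the port on each side of the crossing that lies in a region of $W$. The skeleton has cycle rank at most $2h$, and its leaves are among the regions originally given. Hence the final numbers of marks, of regions in $W$, and of bands are at most a constant times the sum of $h$ and the sizes of the two given sets.

Consider a maximal interval of unmarked ports. If it begins by entering a band, it is exactly one passage through that band. Otherwise it stays in one region of $W$ and the twigs attached to it, because leaving that region along the skeleton would create a mark. Thus the unmarked active ports are partitioned into pieces. Different pieces use different components of $\Gamma-W$, so they are pairwise apart.

*Avoiding the bad pieces.* If no piece is bad, apply the construction to the initial marks and their regions. Otherwise let $S^*$ be a bad piece with as few ports as possible. Add to the initial data the ports neighboring its intervals and the one or two regions to which it is attached. The construction puts no region of its twigs or band into $W$, and no mark inside it. So $S^*$ is one of the pieces of the resulting partition. The other pieces are apart from it and hence are not bad.

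Now mark one port of $S^*$, add its region to $W$, and apply the construction once more. Regions are added only inside the twig or band containing that port, and marks are added only inside $S^*$. The other pieces are unchanged. The piece $S^*$ is replaced by a bounded number of marked ports and strictly smaller pieces, and by minimality none of these pieces is bad. $\square$

Draw $X$ from $\pi_\alpha$, and draw an independent helper for each type of the level below. Lemma 5, with nothing declared bad, shows that some scheme always applies. This is also true at level 0, where both active ports can be left uncovered. Together with (1) this gives
$$1\le\sum_{c\text{ for }\alpha}\rho_c\le P.\tag{2}$$

### 2.4. A Markov chain on many copies

A *trial* for a boundary condition $\eta$ is a random experiment that returns each configuration $X$ with that boundary condition with probability exactly $w(X)/C_\eta$, and otherwise fails. The constant $C_\eta$ must be known and satisfy $Z(\eta)\le C_\eta\le4Z(\eta)$. In this subsection we assume that independent trials are available for all simple boundary conditions.

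Suppose also that, for every type up to some level, we have a number $\hat Z_\alpha$ within a factor $\Lambda$ of $Z_\alpha$. For each of these levels we keep a *tier* of $N$ *particles*. A particle in tier $\ell$ is either empty, with weight 1, or holds a state $X$ of some type $\alpha$ of level $\ell$, with weight $w_\alpha(X)/\hat Z_\alpha$. Let $\mu$ be the distribution under which the particles are independent, with probabilities proportional to these weights. Put
$$\hat\rho_c=\frac{m_c\,C_{\zeta_c}\prod_i\hat Z_{\beta_i}}{\hat Z_\alpha\prod_iC_{s_i}}.$$
By (1) we have $\hat\rho_c\le4\Lambda^{K+1}$. The chain stays put with probability $1/2$, and otherwise takes the following step.

> choose a pair $(\alpha,c)$ uniformly; let $\ell$ be the level of $\alpha$ and $\beta_1,\dots,\beta_k$ the types in $c$
>
> choose a particle $j_0$ in tier $\ell$ and distinct particles $j_1,\dots,j_k$ in tier $\ell-1$, uniformly
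>
> toss a fair coin
>
> `if` heads, $j_0$ holds a state $X$ of type $\alpha$, and $j_1,\dots,j_k$ are empty:
>
> > run trials for the constant boundary conditions $s_1,\dots,s_k$
> >
> > `if` they succeed and $c$ applies, then with probability $\min(1,1/\hat\rho_c)$ split $X$, empty $j_0$, and put $Y_i$ in $j_i$
>
> `if` tails, $j_0$ is empty, and each $j_i$ holds a state of type $\beta_i$:
>
> > run a trial for $\zeta_c$
> >
> > `if` it succeeds, then with probability $\min(1,\hat\rho_c)$ glue, put the result in $j_0$, and empty $j_1,\dots,j_k$

Gluing preserves weights. Hence, before the acceptance probabilities are included, the stationary flow along a particular splitting is $\hat\rho_c$ times the flow along the gluing that reverses it. The chain is therefore reversible with respect to $\mu$.

**Theorem 6** *For fixed $h$ there is a choice of $N$, polynomial in $m$, $d$ and $\Lambda$, for which the spectral gap of this chain is at least the reciprocal of a polynomial in $m$, $d$ and $\Lambda$.*

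The proof is given in section 5. Reweighting by approximate partition functions, and improving the approximations as one goes, follows Jerrum, Sinclair and Vigoda [17].

**Theorem 7** *Given trials for all simple boundary conditions, $\sum_\eta M(\eta)Z(\eta)$ can be estimated. Each trial is counted as one step.*

**Proof:** We work upward through the levels. Suppose the numbers $\hat Z_\beta$ below level $\ell$ are correct within a factor 2. For a type $\alpha$ of level $\ell$, begin with
$$\hat Z_\alpha=\sum_{c\text{ for }\alpha}m_c\,C_{\zeta_c}\prod_i\frac{\hat Z_{\beta_i}}{C_{s_i}}.$$
By (1) and (2), this is correct within the factor $\Lambda=8^{K+1}P$.

Run the chain on tiers $0,\dots,\ell$, starting with all particles empty. The logarithm of $1/\mu$ at this starting point is polynomially bounded, so Theorem 6 gives polynomial mixing. Under $\mu$, a particle in tier $\ell$ is empty with probability at least $1/(2P\Lambda^2)$, and the same bound holds for its having type $\alpha$. The ratio of the second probability to the first is $Z_\alpha/\hat Z_\alpha$. Polynomially many independent runs thus determine every $Z_\alpha$ of level $\ell$ to the required accuracy and confidence. We round these values, use them as the new $\hat Z_\alpha$, and go on to the next level. $\square$

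### 2.5. Peeling the surface

It remains to supply the trials. The first ingredient is the rejection method of Jerrum, Valiant and Vazirani [18].

**Lemma 8** *Consider a system with positive weights whose $r\ge1$ spins are chosen in a fixed order, and put $\theta=1/(10(r+1))$. Suppose a deterministic routine gives, for every non-empty initial assignment, the total weight of its completions within a factor $e^{\pm\theta}$. Then one can run a trial with $O(r)$ calls to the routine.*

**Proof:** Choose each spin with probability proportional to the two estimates. If there are edge values, choose them afterwards from their exact conditional distribution. The probability $q(X)$ of the outcome is known and lies within a factor $e^{\pm2r\theta}$ of $w(X)/Z$. Let $C$ be twice the sum of the two estimates for the first spin, so that $Z\le C\le4Z$. Accept with probability $w(X)/(Cq(X))$, which is at most $e^{(2r+1)\theta}/2<1$. $\square$

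**Proof of Theorem 2:** A connected component without ports contributes a separate factor. We can treat it by capping the old boundary circles, opening a small new one, and attaching a port of spin 0. So assume that every interior vertex is connected to a port.

Choose a port $p$ joined to an interior vertex $v$. Remove from $\Sigma$ a thin neighborhood of the edge $pv$, including $v$. The surface is unchanged up to homeomorphism, and each other edge at $v$ now ends at a new port. These ports take the place of $p$, in an order that can be read from the drawing. If $Z'$ denotes the partition function of the new system, then
$$Z(\eta)=\sum_{a\in\{0,1\}}\lambda_v^a\,(1+\gamma_{pv}\eta_pa)\,Z'(\eta^a),$$
where $\eta^a$ gives all the new ports spin $a$. Repeating this, we obtain bordered systems $\mathcal S_0,\dots,\mathcal S_r$, the last of which has no interior vertices. Put $\theta=1/(10(r+1))$.

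For $j=r,r-1,\dots,1$ we construct a deterministic routine that gives the partition function of $\mathcal S_j$ within a factor $e^{\pm\theta}$ for *every* boundary condition. For $j=r$ there is a product formula. Suppose the routines with index greater than $j$ have been built and are correct. By Lemma 8 we can run trials in $\mathcal S_j$.

Let $m_j$ be the number of ports of $\mathcal S_j$. Consider the algorithm of Theorem 7 with accuracy $\theta$ and failure probability $\delta2^{-m_j}/(2r+2)$. For each simple boundary condition, store its constant $C$ and the outcomes of as many independent trials as this algorithm could request. Store a random tape as well. To evaluate $Z(\eta)$, the new routine runs the algorithm on the stored data, taking for $M$ the indicator of $\eta$.

For any one $\eta$ the stored data have exactly the distribution that Theorem 7 requires. By a union bound, the routine is correct for all $2^{m_j}$ boundary conditions at once, except with probability $\delta/(2r+2)$.

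The new routine reads only its own stored data and never calls an earlier routine, so running times do not compound. Errors do not compound either, since the trials are exact whenever the earlier routines are accurate to within $e^{\pm\theta}$. At the end we have trials for $\mathcal S_0$, and we apply Theorem 7 to the given $M$. $\square$

Storing samples and taking a union bound over all later queries is the device used by Arenas, Croquevielle, Jayaram and Riveros [2] to count the words accepted by an automaton, and by Feng and Guo [9] for network reliability.

## 3. Spin Systems and Excluded Minors

### 3.1. The structure theorem

We use the structure theorem of Robertson and Seymour [24], in the form that records how the parts are attached to one another; see Diestel, Kawarabayashi, Müller and Wollan [6]. Polynomial-time constructions are given in [5, 13].

**Theorem 9** *For every graph $H$ there are an integer $h$ and a polynomial-time algorithm that finds, in any graph $G$ with no $H$ minor, a rooted tree decomposition $(V_t)$ with the following structure at each node $t$. After at most $h$ apex vertices are removed from $V_t$, the induced graph is a subgraph of $G_0\cup G_1\cup\dots\cup G_b$, where $b\le h$ and:*

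*(i) The graph $G_0$ is drawn without crossings in a surface of Euler genus at most $h$ with $b$ boundary circles, and meets the boundary only in vertices.*

*(ii) The vortices $G_1,\dots,G_b$ are disjoint. The vortex $G_i$ meets $G_0$ exactly in the vertices $u_1,\dots,u_r$ on the $i$th circle, listed in cyclic order. It has a path decomposition $B_1,\dots,B_r$ with $u_j\in B_j$ and $|B_j|\le h$.*

*(iii) For each child $t'$ of $t$, the non-apex vertices of $V_t\cap V_{t'}$, if there are any, either lie in one set $B_j$ of one vortex, or form a vertex, an edge, or the boundary of a triangular face of $G_0$.*

In particular, adjacent nodes share at most $2h+3$ vertices.

### 3.2. Summing over the tree

A positive function $\Phi$ of several spins is *log-supermodular* if $\Phi(x\vee y)\Phi(x\wedge y)\ge\Phi(x)\Phi(y)$. It is enough to check this on the two-dimensional faces of the cube. The property is preserved by products, by fixing spins, and by summing over spins; the last of these follows from the four functions theorem [1].

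**Proof of Theorem 1(a):** Soften the system, and assign each factor to the highest node whose bag contains its vertices. Working up from the leaves, we compute for each node $t$ a positive log-supermodular table $\Phi_t$, indexed by the spins that $t$ shares with its parent. The table approximates $\Psi_t$, which we define as the sum, over the other spins of $V_t$, of the product of the factors assigned to $t$ and the tables of its children. Note that $\Psi_t$ is exactly log-supermodular.

We first show how to estimate an entry of $\Psi_t$. Enumerate the spins of the apex vertices, which turns the edges at those vertices into vertex factors. Impose the spins shared with the parent by further vertex factors. By (iii), the table of each child is now a factor inside one set $B_j$, or a log-supermodular factor on a vertex, edge or triangular face of $G_0$.

Only triangles need attention. After multiplying together the tables on a given face, we have a function of the form
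$$\text{const}\cdot\prod_i\lambda_i^{x_i}\prod_{i<j}a_{ij}^{x_ix_j}\cdot a^{x_1x_2x_3},\qquad a_{ij}\ge1,\quad a\,a_{ij}\ge1.$$
If $a>1$, then
$$a^{x_1x_2x_3}=\sum_{y\le\min(x_1,x_2,x_3)}(a-1)^y.$$
So we can place a new spin $y$ inside the face and join it to the corners by attractive edges. If $a<1$, we rewrite the function in the variables $1-x_i$. This replaces $a$ by $1/a$ and $a_{ij}$ by $a\,a_{ij}$, and the same construction applies. After softening, the factors on the surface are positive and attractive.

Next replace each boundary vertex $u_j$ by consecutive ports, one for each of its edges in $G_0$, or by a single isolated port if it has none. The vortices define a boundary weight with at most $2^h$ memory values, as follows. While we pass the ports of $u_j$, the memory records the spins of $B_j$, and we require these ports to carry the spin of $u_j$. On moving to $B_{j+1}$ we require agreement on $B_j\cap B_{j+1}$. Each factor in the vortex, including the vertex factors of the $u_j$, is charged once, at a set $B_j$ that contains it. The memory is reset at the end of each circle. Theorem 2 now estimates the entry.

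Suppose all entries of $\Psi_t$ have been found, and rounded, within a factor $e^{\pm\varepsilon'}$. The resulting table may violate log-supermodularity on a two-dimensional face, but only by a factor $e^{4\varepsilon'}$. Multiply it by $\prod_{i<j}(1+5\varepsilon')^{x_ix_j}$, and call the result $\Phi_t$. For small $\varepsilon'$ this table is log-supermodular and lies within a factor $e^{\pm O(h^2\varepsilon')}$ of $\Psi_t$.

Replacing $\Psi_t$ by $\Phi_t$ changes the whole partition function by at most the same factor. The errors at the different nodes therefore add in the exponent. It suffices to take $\varepsilon'$ to be $\varepsilon$ divided by a suitable polynomial, and to divide the failure probability among the polynomially many estimates. $\square$

### 3.3. From counting to sampling

**Proof of Theorem 1(b):** Soften the system so that its partition function at most doubles, and order its $r$ spins. Fixing an initial segment leaves an attractive system on a subgraph, so part (a) applies to it. Run that algorithm with accuracy $1/(10(r+1))$ and failure probability $\delta2^{-r-1}$, using one stored random tape for all initial assignments. With probability at least $1-\delta$ it is correct on all of them.

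In that event Lemma 8 provides trials. Repeat them until one returns a configuration that has positive weight in the original system. Each attempt succeeds with probability at least $1/8$, and the output is distributed exactly according to $\pi$. $\square$

## 4. Applications to Statistical Mechanics and Combinatorics

In the first three examples the graph may be taken from any class that excludes a fixed minor.

*The Ising model.* The Gibbs distribution with energy $-\sum J_{uv}\sigma_u\sigma_v-\sum B_v\sigma_v$ is attractive when all $J_{uv}\ge0$, whatever the signs of the $B_v$. Theorem 1 applies at every temperature, with the Boltzmann factors given as rationals. This includes every realization of the two-dimensional random-field model, and the posterior distribution of a noisy binary image under a nearest-neighbor ferromagnetic prior.

*Order ideals.* Put a spin on each element of a partially ordered set, and impose $x_u\ge x_v$ whenever $v$ covers $u$. These constraints are attractive. We can therefore approximately count, and sample from, the elements of any finite distributive lattice presented as the order ideals of a poset whose Hasse diagram excludes a fixed minor. The same is true of antichains, and arbitrary positive weights may be attached to the elements of an ideal.

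*Independent sets.* On a bipartite graph, complementing the spins on one side turns the hard-core constraint into a constraint of the kind just described. So the hard-core model is covered at all activities, which may vary from site to site. Bipartiteness cannot simply be dropped, since at large activity approximation is NP-hard on planar graphs of degree at most four [12].

*Boundary constraints.* Theorem 2 also applies to some systems that are not attractive. Take a planar ferromagnet whose outer face is bounded by a cycle. We may put interactions of either sign along that cycle. We may also prescribe the number of up spins on it, using the memory as a counter. In both cases the partition function can be estimated.

*Cautionary note:* The exponents in our bounds are large, and we do not propose the algorithm for practical use. Unlike coupling from the past, it does not detect its own failure, although a failure probability of $2^{-n}$ costs only polynomial time. The proof also depends on the spins being two-valued, so it does not cover Potts models with three or more states, or ice models. Finally, an extension to all graphs of bounded degree would already solve #BIS in general [4].

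## 5. Running Time

### 5.1. Almost additive functions are small

Let $g$ be a real function on the states of all types up to some level. For a scheme $c$ of a type $\alpha$, draw $X$ and the helpers as in Lemma 4, and define the *defect*
$$D_c=g(X)-\sum_ig(Y_i)$$
when $c$ applies. Put $D_c=0$ when it does not. Let
$$\mathcal R=\sum_{(\alpha,c)}\mathrm{Exp}[D_c^2],\qquad \kappa=(K+1)^{2L}(4P^2+2).$$
Since $K$ is constant and $L=\lceil\log_2m\rceil$, the number $\kappa$ is polynomially bounded.

**Lemma 10** *For every type $\alpha$ on whose states $g$ is defined, $\mathrm{Exp}_{\pi_\alpha}[g^2]\le\kappa\mathcal R$.*

**Proof:** Define
$$e(t)=\sum_{(\alpha,c)}\mathrm{Prob}[\,|D_c|>t\,],\qquad p_\ell(t)=\max_{\alpha\text{ of level }\ell}\pi_\alpha(|g|>t).$$
At level 0 some scheme with no $\beta_i$ always applies, and its defect is $g(X)$. Hence $p_0(t)\le e(t)$.

Let $\alpha$ have level $\ell\ge1$. Draw $X$ from $\pi_\alpha$, and draw an independent helper $T_\beta$ for each type $\beta$ of level $\ell-1$. Fix $u>0$, and declare a detachable pair bad if the corresponding state satisfies $|g(Y_\beta)|>u$.

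Consider two given types $\beta$ and $\beta'$. If they arise from pairs that are apart, then splitting along both succeeds and produces $Y_\beta$ and $Y_{\beta'}$. By Lemma 4, the probability that this happens and both pairs are bad is at most $p_{\ell-1}(u)^2$. So, except with probability $P^2p_{\ell-1}(u)^2$, no two bad pairs are apart. Lemma 5 then gives a scheme $c$ that applies and has $|g(Y_i)|\le u$ for all $i$, whence $|g(X)|\le Ku+|D_c|$. We conclude that
$$p_\ell(Ku+t)\le P^2p_{\ell-1}(u)^2+e(t).\tag{3}$$

Put $t_0=2P\sqrt{\mathcal R}$. For $t>t_0$, Chebyshev's inequality gives $e(t)\le1/(4P^2)$. Induction on $\ell$, using (3) with $u=(K+1)^{\ell-1}t$, now shows that
$$p_\ell\big((K+1)^\ell t\big)\le2e(t)\qquad(t>t_0).$$
Since $\int_0^\infty2t\,e(t)\,dt=\mathcal R$, integrating this tail bound gives
$$\mathrm{Exp}_{\pi_\alpha}[g^2]\le(K+1)^{2\ell}(t_0^2+2\mathcal R)\le\kappa\mathcal R.\qquad\square$$

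The square in (3) is essential. With a first power in its place, the factor $P^2$ would be paid at each of the $L$ levels, and the bound would be only quasi-polynomial.

### 5.2. The spectral gap

Lemma 10 controls functions that are sums over particles. We pass to general functions with the orthogonal decomposition of Hoeffding and of Efron and Stein [8, 19], using the fact that in a large tier a particular pair of particles seldom reacts. As far as we know, this use of tiers of copies originates in the recent approximation scheme for perfect matchings [21], and we do not claim the idea as ours.

**Proof of Theorem 6:** Let $F$ be a function of all the particles $z=(z_j)$, and let $\mathcal E(F)$ be its Dirichlet form.

Fix a pair $(\alpha,c)$ and a tuple $J=(j_0,j_1,\dots,j_k)$ of particles in the appropriate tiers. Consider the following experiment. Particle $j_0$ holds a sample from $\pi_\alpha$, particles $j_1,\dots,j_k$ are empty, and all other particles are drawn from $\mu$. We draw helpers and split if $c$ applies. Write $\Delta$ for the value of a function before the splitting minus its value afterwards, with $\Delta=0$ if $c$ does not apply.

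Put $B=(2P\Lambda^2)^{K+1}$. Before the splitting, the law of $z_J$ is at most $B$ times its stationary law. By Lemma 4 the same holds afterwards, on the event that $c$ applies. The chain chooses $(\alpha,c)$ with probability at least $1/P$, its trials all succeed with probability at least $4^{-K}$, and it accepts with probability at least $1/(4\Lambda^{K+1})$. Averaging over the uniform choice of $J$, we obtain
$$\mathop{\rm avg}_J\mathrm{Exp}[(\Delta F)^2]\le B'\,\mathcal E(F),\qquad B'=32\cdot4^KPB\Lambda^{K+1}.\tag{4}$$
If $j_0$ is held fixed in the average, the same bound holds with an extra factor $N$.

Write $F=\sum_SF_S$ for the orthogonal decomposition, in which $F_S$ depends only on the particles in $S$ and has mean zero in each of them. Order the particles from the highest tier down to the lowest, and let $U_i$ be the set of particles before $i$.

Fix a particle $i$, in tier $\ell$, and condition on $z_{U_i}$. For $j\notin U_i$ let $f_j$ be the sum of the $F_S$ with $S\setminus U_i=\{j\}$, regarded as a function of $z_j$. For a set $J$ disjoint from $U_i$,
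$$\mathrm{Exp}[F\mid z_{U_i},z_J]=\text{const}+\sum_{j\in J}f_j(z_j)+r_{i,J},\tag{5}$$
where $r_{i,J}$ is the sum of the $F_S$ with $S\setminus U_i\subseteq J$ and $|S\setminus U_i|\ge2$.

On the states of level $\ell$ define $g=f_i-f_i(\text{empty})$. On the states of each lower level, define $g$ to be the average of $f_j-f_j(\text{empty})$ over the particles $j$ of that tier. For a pair $(\alpha,c)$ of level at most $\ell$, choose $J$ uniformly, except that $j_0=i$ when the level is $\ell$. Then $J$ is disjoint from $U_i$, and (5) gives
$$D_c=\mathop{\rm avg}_J\Big(\Delta\,\mathrm{Exp}[F\mid z_{U_i},z_J]-\Delta r_{i,J}\Big).$$
We square this and average over $z_{U_i}$ as well. Jensen's inequality, (4), and the two density bounds yield
$$\mathrm{Exp}[D_c^2]\le2NB'\mathcal E(F)+8B\mathop{\rm avg}_J\|r_{i,J}\|^2,\tag{6}$$
where the norm is that of $L^2(\mu)$.

We next sum the last term over $i$, keeping $(\alpha,c)$ fixed. A given $\|F_S\|^2$ appears with coefficient
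$$\sum_i\mathrm{Prob}_J\big[S\setminus U_i\subseteq J,\ |S\setminus U_i|\ge2\big].$$
If $i\notin S$, two specified particles other than $i$ must both lie in $J$. This has probability at most $K^2/N^2$, and there are at most $N(L+1)$ choices of $i$. If $i\in S$, then $i$ must equal $j_0$ and must be one of the last $K+1$ members of $S$. Another specified particle must also lie in $J$, which has probability at most $K/N$. The coefficient is therefore at most $K^2(L+3)/N$, and so
$$\sum_i\mathop{\rm avg}_J\|r_{i,J}\|^2\le\frac{K^2(L+3)}N\,\mathrm{Var}(F).\tag{7}$$

Finally, $\mathrm{Var}(F)$ is the sum over $i$ of the expected variance of $f_i$, where $f_i$ is formed relative to $U_i$. That variance is at most the largest of the numbers $\mathrm{Exp}_{\pi_\alpha}[g^2]$ at the level of $i$, and Lemma 10 bounds this by $\kappa\mathcal R$. Combining this with (6) and (7),
$$\mathrm{Var}(F)\le2\kappa PB'N^2(L+1)\,\mathcal E(F)+\frac{8\kappa PBK^2(L+3)}N\,\mathrm{Var}(F).$$
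Take $N=\lceil16\kappa PBK^2(L+3)\rceil$. The last term is then at most half of $\mathrm{Var}(F)$, and the spectral gap is at least $1/(4\kappa PB'N^2(L+1))$. $\square$
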